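# Sharp Approximation Rates of the Transformer in Head Dimension and Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The head dimension of a Transformer limits the rank of the interactions it can form between tokens. We determine the resulting approximation error for one-layer, one-head Transformers, on the targets and in the $L^1$ norm considered by Jiang and Li. Suppose the singular values of the target's coupling kernel decay like $k^{-\alpha}$. For length $\tau$ and head dimension $m_h$, we show that the attention layer contributes an error of order $\tau^{1/2}m_h^{1/2-\alpha}$ if $\alpha>1$, and $\min\{\tau,\tau^{2-\alpha}m_h^{1/2-\alpha}\}$ if $1/2<\alpha\le1$. The upper and lower bounds agree up to logarithms, and the lower bounds allow arbitrary token embeddings and arbitrary read-outs of polynomial gain. If feed-forward complexity is controlled only for the leading $m_h$ singular functions, the optimal rate for $\alpha>1$ is $(\tau+m_h)m_h^{-\alpha}$, up to constants. These results also show that the previously stated rate $\tau^2m_h^{1-2\alpha}$ does not hold in general.

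## 1 Introduction

A Transformer [1] relates two tokens through the inner product of a query and a key. How large must these vectors be to model a given sequential relationship, and how does the answer change with the length of the sequence? A Jackson-type theorem addresses this by bounding the approximation error in terms of the model's budget and the target's complexity.

Jiang and Li [2] proposed such a theory. They describe a target by a pairwise coupling kernel and two element-wise maps. For kernels with singular values $O(k^{-\alpha})$, $\alpha>1/2$, their main theorem states the error bound

$$
\tau^2C_0\left(\frac{C_1}{m_h^{2\alpha-1}}+\frac{C_2\,m_h^{\beta+1}}{m_{\rm FF}^{\beta}}\right). \tag{1}
$$

Here $m_{\rm FF}$ is the feed-forward budget, $\beta$ is the feed-forward approximation exponent, and $C_0,C_1,C_2$ are complexity measures. They give no lower bound.

We keep their architecture, target form and error norm. Our contributions are the following.

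1. For $\alpha>1$, approximating the same element-wise functions as in [2], we prove the rate $(\tau+m_h)m_h^{-\alpha}$ and show that it is optimal. We also reduce the factor $\tau^2m_h^{\beta+1}$ in the feed-forward term to $\tau$ when $\alpha>\beta$.
2. We give two constructions that do better than truncating the kernel. They attain $\tau^{1/2}m_h^{1/2-\alpha}$ for $\alpha>1$ and, up to logarithms, $\tau^{2-\alpha}m_h^{1/2-\alpha}$ for $\alpha\le1$. Lower bounds show that these exponents are optimal.
3. We show that (1) fails for every $\alpha>1/2$. Its exponent in $m_h$ is larger than ours, but cannot be attained.

## 2 Related work

We begin with approximation results. Yun et al. [3] proved universality for deep Transformers, and Kajitsuka and Sato [4] did so with one low-rank attention layer. Rates for smooth targets appear in [5, 6, 7]. De Feo [8] transfers rates from feed-forward networks and proves their optimality in the parameter count under continuous parameter selection. Those rates are governed by smoothness in the whole input, and do not isolate the head dimension. P. Yu et al. [9] quantify the effect of the number of heads. Amsel, Yehudai and Bruna [10] separate low from full rank for nearest-neighbor targets.

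The closest work is [2], from which we take the framework and the use of singular values. Other spectral estimates concern attention weights. R. Yu et al. [11] bound their error by the first discarded singular value when logits are bounded. Lee [12] bounds it by the sum of the discarded singular values. Conangla Planes [13] gives two-sided bounds in Kullback–Leibler divergence for low-rank query updates. A lower bound on weights does not imply one on outputs, since values and read-out may compensate. Our bounds concern outputs.

Several of our tools have precedents. Concentration of attention around its infinite-length limit is studied in [14, 15]. We need a version for the difference of two attention maps. Matching moments by an exponential tilt is classical [16]. Random projection [17] was applied to queries and keys in [18]. Our second lower bound is in the spirit of the communication arguments of Sanford, Hsu and Telgarsky [19] and the VC-dimension argument of Kozachinskiy [20].

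## 3 The approximation problem

We first recall the setting of [2] and fix its normalizations.

**Inputs and Error.** After position encoding, the token $x_s$ lies in $I_s$, where $I_1,\dots,I_\tau$ are disjoint translates of $[0,1]^d$ and $\tau\ge2$. Let $I=\bigcup_sI_s$, let $\mu_s$ be Lebesgue measure on $I_s$, and put $\mu=\tau^{-1}\sum_s\mu_s$. The error is the Lebesgue $L^1$ distance summed over positions:

$$
\mathcal E(H,\hat H)=\sum_{t=1}^\tau\mathbb E|H_t(x)-\hat H_t(x)|,\qquad x_s\sim\mu_s\text{ independently}.
$$

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_\infty$ for the uniform norm. Lipschitz constants refer to the maximum norm.

**The Target Space.** For a kernel $\rho$ and a vector-valued map $f$, define

$$
h_t[\rho,f](x)=\frac{\sum_se^{\rho(x_t,x_s)}f(x_s)}{\sum_se^{\rho(x_t,x_s)}}.
$$

A target has the form $H_t=F(h_t[\rho,f])$, where $\rho:I\times I\to\mathbb R$ and $f:I\to[0,1]^{n_0}$ are continuous and $F:[0,1]^{n_0}\to\mathbb R$ is Lipschitz. We fix one such representation. All upper bounds may afterwards be minimized over representations.

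**The Hypothesis Space.** For $m=(n,m_h,m_v,m_{\rm FF})$, the space $\mathcal H^{(m)}$ consists of the maps

$$
\hat H_t=\hat F\big(h_t[\hat\rho,W_V\hat f]\big),\qquad \hat\rho(u,v)=\langle W_Q\hat f(u),W_K\hat f(v)\rangle. \tag{2}
$$

Here $W_Q,W_K\in\mathbb R^{m_h\times n}$ and $W_V\in\mathbb R^{m_v\times n}$. The maps $\hat f:\mathbb R^d\to\mathbb R^n$ and $\hat F:\mathbb R^{m_v}\to\mathbb R$ belong to $\mathcal F^{(m_{\rm FF})}$.

We take $\mathcal F^{(w)}$ to be the ReLU or logistic networks of a fixed depth and width at most $w$, with an affine output layer and unrestricted weights. The class $\mathcal F^{(0)}$ consists of the constants. Widths add when networks are placed side by side, and affine maps of the outputs cost nothing.

## 4 Approximation results

We define the complexity measures first. We then analyze truncation of the kernel, and finally improve on it in our main result, Theorem 4.2.

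### 4.1 Complexity measures

**Coupling Kernel.** Let $\rho(u,v)=\sum_k\sigma_k\phi_k(u)\psi_k(v)$ be the singular value expansion in $L^2(\mu)$. We keep only terms with $\sigma_k>0$, so $\phi_k$ and $\psi_k$ are continuous. Let $\rho_r$ be the sum of the first $r$ terms, and put $R_r=\rho-\rho_r$.

Let $\lambda$ be the smallest positive eigenvalue of $\operatorname{Cov}_\mu(f)$, with $\lambda=1$ if $f$ is constant. Define

$$
C_1(H)=\sup_kk^\alpha\sigma_k,\qquad B=\sup_k\max\{\|\phi_k\|_\infty,\|\psi_k\|_\infty\},
$$

$$
C_0(H)=\max\Big\{\operatorname{Lip}(F),\ B,\ n_0,\ \lambda^{-1},\ \sup_u|\rho(u,u)|\Big\}.
$$

As in [2], we assume that $C_1$, $B$ and $\operatorname{Lip}(F)$ are finite. The other entries of $C_0$ are always finite. Below, $C$ and $c$ denote positive constants depending only on $\alpha$, $\beta$ and upper bounds for $C_0,C_1$.

**Element-wise Functions.** Fix $\beta>0$. For a scalar function $g$, put

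$$
C_{\rm FF}(g)=\sup_{w\ge0}\,(w+1)^\beta\inf_{\hat g\in\mathcal F^{(w)}}\|g-\hat g\|_\infty.
$$

A finite list $\mathcal P=((a_j,b_j))_j$ of pairs of continuous functions on $I$ defines the kernel $\rho_{\mathcal P}(u,v)=\sum_ja_j(u)b_j(v)$. With $p=1/(1+\beta)$, its cost is

$$
C_2(H,\mathcal P)=C_{\rm FF}(F)+\Big(\sum_iC_{\rm FF}(f_i)^p+\sum_j\big[\|b_j\|_\infty^pC_{\rm FF}(a_j)^p+\|a_j\|_\infty^pC_{\rm FF}(b_j)^p\big]\Big)^{1/p}.
$$

### 4.2 Jackson-type rates

Throughout this subsection, $m_v\ge n_0$ and $n=2m_h+m_v$, as in [2]. The list describing truncation is $\mathcal P_r=((\sigma_k\phi_k,\psi_k))_{k\le r}$.

**Theorem 4.1 (Rate of truncation).** *If $\alpha>1$, then*

$$
\inf_{\hat H\in\mathcal H^{(m)}}\mathcal E(H,\hat H)\le C\left(\frac{\tau+m_h}{m_h^\alpha}+\frac{\tau\,C_2(H,\mathcal P_{m_h})}{m_{\rm FF}^\beta}\right).
$$

The proof is in Appendix A.2. By Hölder's inequality, $C_2(H,\mathcal P_r)$ is at most a constant times

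$$
C_{\rm FF}(F)+\sum_iC_{\rm FF}(f_i)+\Big(\sum_{k\le r}k^{-\alpha/\beta}\Big)^\beta\sum_{k\le r}\big(C_{\rm FF}(\phi_k)+C_{\rm FF}(\psi_k)\big).
$$

For $\alpha>\beta$, this is comparable to the unweighted sum used in [2], with no factor $m_h^{\beta+1}$.

**Correcting the Truncation.** The term $m_h^{1-\alpha}$ comes from the score that a token gives itself. It is removed by appending the $\tau$ pairs

$$
\mathcal D_r=\big((D_r\mathbf 1_{I_t},\mathbf 1_{I_t})\big)_{t\le\tau},\qquad D_r(u)=R_r(u,u).
$$

The term $\tau m_h^{-\alpha}$ is a bias that depends only on the query token. To describe it, for $u\in I_t$ and a function $z$ on $I$ let

$$
\nu_u=\frac1\tau\Big(\delta_u+\sum_{s\ne t}\mu_s\Big),\qquad \bar h_u(z)=\frac{\int e^zf\,d\nu_u}{\int e^z\,d\nu_u}.
$$

Given an approximate kernel $\rho^\circ$, we reuse the values $f$ as $n_0$ additional keys. We choose the matching queries $\theta(u)\in\mathbb R^{n_0}$ so that

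$$
\bar h_u\big(\rho^\circ(u,\cdot)+\langle\theta(u),f\rangle\big)=\bar h_u\big(\rho(u,\cdot)\big). \tag{3}
$$

The error that remains averages out over the tokens.

For $\alpha\le1$, attention may concentrate on a few tokens, so such averaging is unavailable. We instead retain many more than $m_h$ modes and compress them by a random projection. This leads to the following list $\mathcal P^*$.

- If $\alpha>1$, put $r=\lfloor m_h/3\rfloor$. Start from $\mathcal P_r$, append $\mathcal D_r$ if $\tau\le r$, and call the resulting kernel $\rho^\circ$. If $\tau\ge2n_0/\lambda$, also append $((\theta_i,f_i))_{i\le n_0}$, where $\theta$ is the solution of (3) given by Lemma A.3.
- If $1/2<\alpha\le1$, put $r=\tau m_h$ and take $\mathcal P_r$ followed by $\mathcal D_r$.

**Theorem 4.2 (Optimal Jackson-type rate).** *Let $\alpha>1/2$ and $m_h\ge3n_0$. Then*

$$
\inf_{\hat H\in\mathcal H^{(m)}}\mathcal E(H,\hat H)\le C\left(\frac{T_\alpha}{m_h^{\alpha-1/2}}+\frac{\tau\,C_2(H,\mathcal P^*)}{m_{\rm FF}^\beta}\right),
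$$

*where*

$$
T_\alpha=\begin{cases}\tau^{1/2},&\alpha>1,\\ \tau\sqrt{\log\tau}\,\log(\tau m_h),&\alpha=1,\\ \tau^{2-\alpha}\sqrt{\log\tau},&1/2<\alpha<1.\end{cases}
$$

*Even if $C_2(H,\mathcal P^*)=\infty$, the second term can be replaced by a quantity that tends to zero as $m_{\rm FF}\to\infty$.*

The proof is in Appendix A.3. For $\alpha>1$, the attention error per position is $\tau^{-1/2}m_h^{1/2-\alpha}$, which decreases as the sequence grows. The price is that the embedding must approximate the additional functions in $\mathcal P^*$. The next section shows that some such price is necessary.

## 5 Lower bounds

We give one lower bound for each theorem above. The first concerns all estimates whose feed-forward term sees only $F$, $f$ and the leading $m_h$ modes.

**Theorem 5.1 (Optimality of Theorem 4.1).** *Let $\alpha>1/2$. For every $\tau\ge2$ and every budget $m$, there is a target with $C_0\le5$ and $C_1\le3^\alpha$ such that*

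$$
\inf_{\hat H\in\mathcal H^{(m)}}\mathcal E(H,\hat H)\ge c\big(\tau m_h^{-\alpha}+\min\{1,m_h^{1-\alpha}\}\big).
$$

*Its kernel has finite rank and its components are smooth on each cube. Moreover, $F$, $f$ and $\mathcal P_{m_h}$ do not depend on $n$, $m_v$ or $m_{\rm FF}$.*

The proof is in Appendix A.4. Taking $m_{\rm FF}$ large shows that the first term of Theorem 4.1 cannot be improved. It also shows that for $\alpha\le1$, no estimate of that form has a first term tending to zero.

The second lower bound does not limit the size of the feed-forward networks. For $L\ge1$, let $\mathcal T(m_h,m_v,L)$ consist of all maps (2) with arbitrary $n$, arbitrary continuous $\hat f$, and arbitrary $\hat F$ satisfying

$$
\operatorname{Lip}(\hat F)\cdot\sup_{u\in I}|W_V\hat f(u)|_\infty\le L.
$$

We call $L$ the gain. Queries and keys are unrestricted. A condition of this kind is natural, since closely related rank-one models are universal when nothing is restricted [4]. The gain enters our bound only through its logarithm.

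**Theorem 5.2 (Optimality of Theorem 4.2).** *Let $\alpha>1/2$, $M=m_h+m_v$ and $N=\lceil C_\alpha M\log(\tau LM)\rceil$, where $C_\alpha$ is a sufficiently large constant. There is a target with $C_0,C_1\le10$ such that every $\hat H\in\mathcal T(m_h,m_v,L)$ satisfies*

$$
\mathcal E(H,\hat H)\ge c\begin{cases}\tau^{1/2}N^{1/2-\alpha},&\alpha>1,\\ \min\{\tau,\tau^{2-\alpha}N^{1/2-\alpha}\},&1/2<\alpha\le1.\end{cases}
$$

The proof is in Appendix A.5. With exact element-wise functions in place of networks, the models built for Theorem 4.2 have gain at most $C_0$ and error at most $C_0\tau$. The two theorems therefore combine as follows.

**Corollary 5.3.** *Fix $\alpha>1/2$ and $A\ge10$. Suppose $m_h\ge3A$, $A\le m_v\le m_h$ and $A\le L\le(\tau m_h)^A$. Up to constants and powers of $\log(\tau m_h)$,*

$$
\sup_{C_0(H),\,C_1(H)\le A}\ \inf_{\hat H\in\mathcal T(m_h,m_v,L)}\mathcal E(H,\hat H)\ \asymp\ \begin{cases}\tau^{1/2}m_h^{1/2-\alpha},&\alpha>1,\\ \min\{\tau,\tau^{2-\alpha}m_h^{1/2-\alpha}\},&1/2<\alpha\le1.\end{cases}
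$$

In particular, the exponent of $\tau$ jumps from $1$ to $1/2$ as $\alpha$ passes $1$.

## 6 Comparison with the earlier rate

Two steps in the proof of (1) account for the different exponent. First, it bounds an $L^1$ error by $\sum_{k>m_h}\sigma_k^2$, which is the square of the $L^2$ norm of the remainder. Second, it applies this $L^2$ estimate to the terms $s=t$, although $(x_t,x_t)$ lies in a null set of $I\times I$. No other proof can recover the statement.

**Proposition 6.1.** *Take shallow ReLU networks and $\beta=1/2$. For every $\alpha>1/2$, the bound (1) fails at $\tau=2$, even after multiplication by a constant.*

*Proof.* Use the targets of Theorem 5.1. The measures in [2] are infima over representations, so they are at most their values at ours. Thus their $C_0$ and $C_1$ are bounded independently of the budget. Since $\tau$ is fixed, the normalization of $\mu$ affects only constants.

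All components extend to smooth compactly supported functions, so they have finite $C_{\rm FF}$ by [21]. Hence their $C_2(H,k)$ is finite for all $k$, and $C_2(H,m_h)$ is bounded independently of $m_{\rm FF}$. For large $m_{\rm FF}$, (1) is therefore at most $Cm_h^{1-2\alpha}$. The error is at least $c\min\{1,m_h^{1-\alpha}\}$, a contradiction for large $m_h$. ∎

Restoring the square root in [2], and disregarding the diagonal, would give $\tau^2m_h^{1/2-\alpha}$ when $I$ has unit mass. Theorem 4.2 improves this by the factor $\tau^{3/2}$ for $\alpha>1$, and by $\tau^\alpha$ up to logarithms for $\alpha\le1$. For $\alpha>1$ and $m_h^{2\alpha-1}\le\tau^3$, our attention term is also at most the one stated in (1), up to constants.

## 7 Conclusion

We have found the optimal exponents of head dimension and sequence length for one attention head, throughout the range $\alpha>1/2$. For $\alpha>1$, a correction of rank $n_0$ makes the truncation error average out. For $\alpha\le1$, a random projection of many modes attains the optimal exponents.

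Some limitations remain. Corollary 5.3 leaves logarithmic gaps, and the lower bounds are worst-case statements over the target class. For $\alpha>1$, our constants grow exponentially in $B^2\sum_k\sigma_k$ in Theorem 4.1, and doubly exponentially in Theorem 4.2. The averaging also relies on the product measure in the error norm. We do not treat dependent tokens, several heads or deeper models.

## A Proofs of the theorems

### A.1 Preliminary estimates

For $f$ with values in $[0,1]^{n_0}$,

$$
|h_t[\rho,f]-h_t[\rho',f]|_\infty\le\max_s|\rho(x_t,x_s)-\rho'(x_t,x_s)|. \tag{4}
$$

Indeed, along the segment from $\rho'$ to $\rho$, the derivative of $h_t$ is the covariance of $f$ and $\rho-\rho'$ under the attention weights.

In any list $\mathcal P$, we discard pairs with a zero entry and rescale the others so that $\|a_j\|_\infty=\|b_j\|_\infty=:s_j$. This preserves $\rho_{\mathcal P}$ and its cost. Write $a=(a_j)_j$ and $b=(b_j)_j$.

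**Lemma A.1 (Realization).** *Let $\eta=C_2(H,\mathcal P)m_{\rm FF}^{-\beta}<\infty$. There are $\hat F$ and $(\hat a,\hat b,\hat v)$ in $\mathcal F^{(m_{\rm FF})}$, with $\hat v(I)\subset[0,1]^{n_0}$, such that*

$$
|F-\hat F|,\quad |f-\hat v|_\infty,\quad |\rho_{\mathcal P}(u,v)-\langle\hat a(u),\hat b(v)\rangle|,\quad |a-\hat a|^2,\quad |b-\hat b|^2
$$

*are all uniformly at most $C\eta$.*

*Proof.* The claim for $F$ follows from the definition of $C_{\rm FF}$. Let $c_l$ run over the numbers $C_{\rm FF}(f_i)$, $s_jC_{\rm FF}(a_j)$ and $s_jC_{\rm FF}(b_j)$. Functions with $c_l=0$ are constant and are represented exactly. Give each other function the width $w_l=\lfloor m_{\rm FF}c_l^p/\sum_kc_k^p\rfloor$. The widths sum to at most $m_{\rm FF}$. Since $1-p\beta=p$,

$$
\sum_lc_l(w_l+1)^{-\beta}\le m_{\rm FF}^{-\beta}\Big(\sum_lc_l^p\Big)^{1+\beta}\le\eta.
$$

We can thus approximate $f$ with error $\delta\le2\eta$, and $a_j,b_j$ with errors $e_j,e_j'$ satisfying $\sum_js_j(e_j+e_j')\le2\eta$. Replacing an approximant by zero if necessary, we have $e_j,e'_j\le s_j$. The kernel error is then at most $\sum_js_j(e_j+2e'_j)\le4\eta$, and $\sum_j(e_j^2+e_j'^2)\le2\eta$.

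Finally, apply $y\mapsto(y+\delta)/(1+2\delta)$ to each coordinate of the approximant of $f$. The result $\hat v$ has values in $[0,1]^{n_0}$ and error at most $2\delta$. ∎

For any matrix $\Pi$ with $m_h$ rows, take queries $\Pi\hat a$, keys $\Pi\hat b$, values $\hat v$ padded with zeros, and read-out $\hat F$. This defines $\hat H\in\mathcal H^{(m)}$ with $\hat\rho(u,v)=\langle\Pi\hat a(u),\Pi\hat b(v)\rangle$, and

$$
\mathcal E(H,\hat H)\le C\sum_t\mathbb E\big|h_t[\rho,f]-h_t[\hat\rho,f]\big|_\infty+C\tau\eta. \tag{5}
$$

If $\mathcal P$ has at most $m_h$ pairs, let $\Pi$ be the coordinate inclusion. By (4), we may then replace $\hat\rho$ by $\rho_{\mathcal P}$ in (5).

By universal approximation, the conclusion of Lemma A.1 also holds for any prescribed $\eta>0$ once $m_{\rm FF}$ is large, whether or not $C_2$ is finite. This will give the last sentence of Theorem 4.2. Exact functions correspond to $\eta=0$, with $F$ extended by clipping its argument.

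**Lemma A.2 (Averaging).** *Fix $u\in I_t$ and two kernels $\rho,\rho'$. Suppose $z=\rho(u,\cdot)$ and $z'=\rho'(u,\cdot)$ are bounded by $\Lambda$ in absolute value on the support of $\nu_u$. Put $\delta=\|z-z'\|_{L^2(\nu_u)}$. Then $|\bar h_u(z)-\bar h_u(z')|\le C'\delta$, and*

$$
\mathbb E\Big[\big|h_t[\rho,f]-h_t[\rho',f]\big|_\infty\,\Big|\,x_t=u\Big]\le|\bar h_u(z)-\bar h_u(z')|_\infty+C'\tau^{-1/2}\delta,
$$

*where $C'$ depends only on $\Lambda$ and $n_0$.*

*Proof.* The first claim holds because $|e^z-e^{z'}|\le e^\Lambda|z-z'|$ and all denominators are at least $e^{-\Lambda}$.

For the second, condition on $x_t=u$ and set

$$
g=e^z(f-\bar h_u(z)),\qquad A=\frac1\tau\sum_sg(x_s),\qquad Z=\frac1\tau\sum_se^{z(x_s)}.
$$

Define $g',A',Z'$ from $z'$ in the same way. Then $h_t[\rho,f]=\bar h_u(z)+A/Z$, and similarly for $\rho'$.

The tokens are conditionally independent with average law $\nu_u$, and $\int g\,d\nu_u=\int g'\,d\nu_u=0$. Hence

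$$
\mathbb E|A-A'|^2\le\tau^{-1}\|g-g'\|^2_{L^2(\nu_u)}\le C'\delta^2/\tau,\qquad \mathbb E|A'|^2\le C'/\tau.
$$

Jensen's inequality gives $\mathbb E|Z-Z'|^2\le C'\delta^2$. Now apply Cauchy–Schwarz to

$$
\frac AZ-\frac{A'}{Z'}=\frac{A-A'}Z+\frac{A'(Z'-Z)}{ZZ'}.\qquad∎
$$

For $\alpha>1$, put $\Lambda=B^2\sum_k\sigma_k\le C$. The singular value expansion converges uniformly. By continuity it equals $\rho$ everywhere, including on the diagonal. Thus $|\rho|,|\rho_r|\le\Lambda$. Summing the tail, and using orthonormality of the $\psi_k$, gives

$$
\|R_r\|_\infty\le Cr^{1-\alpha},\qquad \sup_u\|R_r(u,\cdot)\|_{L^2(\mu)}\le Cr^{1/2-\alpha}. \tag{6}
$$

### A.2 Proof of Theorem 4.1

Let $r=m_h$ and $R=R_r$. Since $\nu_u\le\mu+\delta_u/\tau$, (6) gives

$$
\|R(u,\cdot)\|_{L^2(\nu_u)}\le C\big(r^{1/2-\alpha}+\tau^{-1/2}r^{1-\alpha}\big). \tag{7}
$$

It remains to estimate the bias in Lemma A.2. For $\gamma\in[0,1]$, let $\rho^\gamma=\rho_r+\gamma R$. Suppressing the first argument $u$,

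$$
\frac d{d\gamma}\bar h_u(\rho^\gamma)=\frac{\int Re^{\rho^\gamma}f\,d\nu_u-\bar h_u(\rho^\gamma)\int Re^{\rho^\gamma}d\nu_u}{\int e^{\rho^\gamma}d\nu_u}.
$$

The denominator is at least $e^{-\Lambda}$. Replacing $\nu_u$ by $\mu$ changes each integral in the numerator by at most $2e^\Lambda\|R\|_\infty/\tau$ per coordinate.

Expanding the exponential gives a uniformly convergent series

$$
e^{\rho^\gamma(u,v)}=\sum_ic_i\,p_i(u)q_i(v),\qquad |p_i|,|q_i|\le1,\qquad\sum_i|c_i|\le e^\Lambda,
$$

where $p_i$ and $q_i$ are products of the functions $\phi_k/B$ and $\psi_k/B$, respectively. The integral operator with kernel $R$ has norm $\sigma_{r+1}$ on $L^2(\mu)$. Applying it to each $q_ig$, for $g\in\{1,f_1,\dots,f_{n_0}\}$, gives

$$
\Big\|\int R(\cdot,v)e^{\rho^\gamma(\cdot,v)}g(v)\,d\mu(v)\Big\|_{L^2(\mu)}\le e^\Lambda\sigma_{r+1}.
$$

Integration over $\gamma$ now yields

$$
\int\big|\bar h_u(\rho(u,\cdot))-\bar h_u(\rho_r(u,\cdot))\big|_\infty\,d\mu(u)\le C\big(r^{-\alpha}+r^{1-\alpha}/\tau\big).
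$$

Combine this with (7) and Lemma A.2, using $\sum_t\mu_t=\tau\mu$. The sum in (5), with $\rho_r$ in place of $\hat\rho$, is at most

$$
C\big(\tau+\sqrt{\tau r}+r\big)r^{-\alpha}\le C(\tau+r)r^{-\alpha}.\qquad∎
$$

### A.3 Proof of Theorem 4.2

**The case $\alpha>1$.** The list $\mathcal P^*$ has at most $2r+n_0\le m_h$ pairs. At each point of the support of $\nu_u$, the function $\rho^\circ(u,\cdot)$ equals either $\rho_r(u,\cdot)$ or $\rho(u,\cdot)$. It is therefore bounded by $\Lambda$ there. By (6),

$$
\|\rho(u,\cdot)-\rho^\circ(u,\cdot)\|^2_{L^2(\nu_u)}\le Cr^{1-2\alpha}+C\,\mathbf 1_{\tau>r}\frac{r^{2-2\alpha}}\tau\le Cr^{1-2\alpha}. \tag{8}
$$

Let $\mathcal V$ be the range of $\operatorname{Cov}_\mu(f)$. By continuity, $f(I)$ lies in a translate of $\mathcal V$.

**Lemma A.3 (Calibration).** *If $\tau\ge2n_0/\lambda$, then (3) has a unique solution $\theta(u)\in\mathcal V$. It is continuous in $u$ and satisfies $|\theta(u)|\le Cr^{1/2-\alpha}$.*

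*Proof.* We may assume $\mathcal V\ne\{0\}$. Let $u\in I_t$. Since $\nu_u\ge\mu-\mu_t/\tau$, every unit vector $w\in\mathcal V$ and every $y\in[0,1]^{n_0}$ satisfy

$$
\int\langle w,f-y\rangle^2d\nu_u\ge\lambda-n_0/\tau\ge\lambda/2. \tag{9}
$$

Put $y_0=\bar h_u(\rho(u,\cdot))$, and for $\theta\in\mathcal V$ define

$$
\Psi(\theta)=\log\int\exp\big(\rho^\circ(u,v)+\langle\theta,f(v)-y_0\rangle\big)\,d\nu_u(v).
$$

Equation (3) says exactly that $\nabla\Psi(\theta)=0$. The Hessian of $\Psi$ is the covariance of $f$ under a probability measure whose density with respect to $\nu_u$ is at least $e^{-2\Lambda-\sqrt{n_0}|\theta|}$. By (9),

$$
\nabla^2\Psi(\theta)\succeq\tfrac\lambda2e^{-2\Lambda-\sqrt{n_0}|\theta|}\,\mathrm{Id}_{\mathcal V}. \tag{10}
$$

To locate the minimizer, let $\zeta=\langle w,f-y_0\rangle$ for a unit vector $w\in\mathcal V$. We have $\int e^\rho\zeta\,d\nu_u=0$ and $|\zeta|\le\sqrt{n_0}$. Thus (9) gives

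$$
\int e^\rho\zeta_+\,d\nu_u=\frac12\int e^\rho|\zeta|\,d\nu_u\ge\frac{e^{-\Lambda}\lambda}{4\sqrt{n_0}}.
$$

Since $e^{s\zeta}\ge s\zeta_+$ for $s\ge0$, it follows that $e^{\Psi(sw)}\ge se^{-3\Lambda}\lambda/(4\sqrt{n_0})$. On the other hand, $e^{\Psi(0)}\le e^\Lambda$. So $\Psi$ has a minimizer in the ball of radius $4\sqrt{n_0}e^{4\Lambda}/\lambda$.

By (10), this is the only critical point, and the Hessian is at least $c\,\mathrm{Id}_{\mathcal V}$ on that ball. Therefore $|\theta(u)|\le C|\nabla\Psi(0)|\le Cr^{1/2-\alpha}$, by (8) and the first part of Lemma A.2. Continuity follows from uniqueness, boundedness, and joint continuity of $\Psi$ in $(u,\theta)$. ∎

Suppose $\tau\ge2n_0/\lambda$. The function $\rho_{\mathcal P^*}(u,\cdot)$ is bounded by $C$ on the support of $\nu_u$, and is within $Cr^{1/2-\alpha}$ of $\rho(u,\cdot)$ in $L^2(\nu_u)$. Its bias vanishes by (3). Lemma A.2 thus bounds each summand of (5), with $\rho_{\mathcal P^*}$ in place of $\hat\rho$, by $C\tau^{-1/2}r^{1/2-\alpha}$.

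If $\tau<2n_0/\lambda$, then (8) and Lemma A.2 bound each summand by $Cr^{1/2-\alpha}$. This has the same order, because $\tau\le C$. Summing over $t$ and using $r\ge m_h/5$ proves the claim.

**The case $1/2<\alpha\le1$.** Now $r=\tau m_h$. If $m_h<\log(2\tau)$, the first term of the claimed bound is at least $c\tau$, and (5) with $\Pi=0$ suffices. Assume therefore that $m_h\ge\log(2\tau)$.

The kernel $\rho-\rho_{\mathcal P^*}$ vanishes at $(x_t,x_t)$ and equals $R_r$ at $(x_t,x_s)$ for $s\ne t$. By Cauchy–Schwarz,

$$
\begin{aligned}
\sum_t\mathbb E\max_s|(\rho-\rho_{\mathcal P^*})(x_t,x_s)|&\le\tau^{1/2}\Big(\sum_t\sum_{s\ne t}\mathbb ER_r(x_t,x_s)^2\Big)^{1/2}\\
&\le\tau^{3/2}\|R_r\|_{L^2(\mu\otimes\mu)}\le C\tau^{2-\alpha}m_h^{1/2-\alpha}.
\end{aligned}\tag{11}
$$

At each point of $I$, at most one pair of $\mathcal D_r$ is nonzero. Also $\|D_r\|_\infty\le C_0+B^2\sum_{k\le r}\sigma_k$. With $\Gamma=\sum_{k\le r}k^{-\alpha}$, the rescaled factors therefore satisfy $|a|^2,|b|^2\le C\Gamma$. Lemma A.1 gives $|\hat a|^2,|\hat b|^2\le C(\Gamma+\eta)$.

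Let $\Pi$ have independent $N(0,1/m_h)$ entries. For fixed vectors $y,y'$, the difference $\langle\Pi y,\Pi y'\rangle-\langle y,y'\rangle$ is an average of $m_h$ independent centered variables of subexponential norm at most $C|y||y'|$. By Bernstein's inequality [22, Section 2.8], its absolute value exceeds $\kappa|y||y'|$ with probability at most $2e^{-cm_h\min\{\kappa,\kappa^2\}}$. A union bound and integration give, for every $x$ and $t$,

$$
\mathbb E_\Pi\max_s\big|\hat\rho(x_t,x_s)-\langle\hat a(x_t),\hat b(x_s)\rangle\big|\le C(\Gamma+\eta)\sqrt{\log(2\tau)/m_h}.
$$

Average over $x$, sum over $t$, and fix a matrix $\Pi$ that does no worse than the mean. Together with (4), (5), (11) and Lemma A.1, this yields

$$
\mathcal E(H,\hat H)\le C\Big(\tau^{2-\alpha}m_h^{1/2-\alpha}+\tau\Gamma\sqrt{\log(2\tau)/m_h}+\tau\eta\Big).
$$

Finally, $\Gamma\le C(\tau m_h)^{1-\alpha}$ for $\alpha<1$, and $\Gamma\le C\log(\tau m_h)$ for $\alpha=1$. ∎

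### A.4 Proof of Theorem 5.1

For $u\in I$, let $\xi(u)\in[0,1]$ be its first coordinate within its cube. For a set $S$ of positions, write $I_S=\bigcup_{s\in S}I_s$. Let $Q$ consist of the first $\lfloor\tau/2\rfloor$ positions and $K$ of the others, and put $q=|Q|/\tau\in[1/3,1/2]$. Take $F(y)=y$ and $f=\mathbf 1_{I_K}$, so that $\lambda\ge2/9$.

**The target.** Write $r=m_h$, $a=r^{-\alpha}$ and $b=\min\{1,r^{1-\alpha}\}$. For an integer $\omega\ge r$ to be chosen, put

$$
g(\xi)=\cos(2\pi\omega\xi),\qquad\kappa(\xi)=a+b\,\Big|\frac1r\sum_{j=0}^{r-1}e^{2\pi ij\xi}\Big|^2.
$$

Thus $a\le\kappa\le\kappa(0)=a+b\le2$. With $\xi=\xi(u)$ and $\xi'=\xi(v)$, define

$$
\rho(u,v)=\begin{cases}g(\xi)\,\kappa(\xi-\xi'),&u,v\in I_Q,\\[2pt] \dfrac a{1-q}\Big(\mathbf 1_{r\text{ odd}}+2\sum_{k=1}^{\lfloor r/2\rfloor}\sin2\pi k(\xi-\xi')\Big),&u,v\in I_K,\\[2pt] 0,&\text{otherwise}.\end{cases}
$$

The block on $I_K\times I_K$ has exactly $r$ singular values, all equal to $a$.

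For the other block, write $\kappa(\xi-\xi')=\sum_j\kappa_je_j(\xi)e_j(\xi')$ in the real orthonormal trigonometric basis of degree less than $r$. Here $0<\kappa_j\le a+b/r\le2a$. Since $\omega\ge r$, the functions $\sqrt2ge_j$ are also orthonormal on $[0,1]$. This block therefore has the $2r-1$ singular values $q\kappa_j/\sqrt2<a$.

It follows that $C_1\le3^\alpha$, $B\le2\sqrt3$ and $|\rho(u,u)|\le2$, so $C_0\le5$. The list $\mathcal P_r$ comes from the block on $I_K\times I_K$ and does not depend on $\omega$.

**The target oscillates.** Fix $t\in Q$ and all input coordinates except $\xi=\xi(x_t)$. Then $H_t=\Xi(\xi,g(\xi))$, where

$$
\Xi(\xi,y)=\frac{|K|}{|K|+e^{y(a+b)}+\sum_{s\in Q\setminus\{t\}}e^{y\kappa(\xi-\xi(x_s))}}.
$$

For $|y|\le1$, differentiation gives $-\partial_y\Xi\ge c(a+b/\tau)$ and $|\partial_\xi\Xi|\le Cr$. Put $\delta=1/(2\omega)$, so that $g(\xi+\delta)=-g(\xi)$. Then

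$$
\int_0^{1-\delta}|H_t(\xi+\delta)-H_t(\xi)|\,d\xi\ge c(a+b/\tau)-Cr\delta. \tag{12}
$$

**The model cannot follow.** The real field with exponentiation is o-minimal [23]. In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components [24, Chapter 3].

For a fixed budget, $\hat H_t$ is definable jointly in its parameters and inputs. Hence there is $J$, depending only on the architecture, such that every set $\{\xi:\hat H_t>y\}$ has at most $J$ components.

Clipping $\hat H_t$ to $[0,1]$ does not increase its error. For the clipped function, integration over the level $y\in[0,1]$ gives

$$
\int_0^{1-\delta}|\hat H_t(\xi+\delta)-\hat H_t(\xi)|\,d\xi\le2J\delta.
$$

Comparison with (12) shows that

$$
2\int_0^1|H_t-\hat H_t|\,d\xi\ge c(a+b/\tau)-(Cr+2J)\delta.
$$

Choose $\omega$ so large that the last term is at most half the first. Integrating over the other coordinates and summing over $t\in Q$ gives $\mathcal E(H,\hat H)\ge c(\tau a+b)$. ∎

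### A.5 Proof of Theorem 5.2

Define $\chi:I\to\mathbb R^N$ by $\chi_j(u)=\sqrt2\cos(2\pi2^j\xi(u))$. Under each $\mu_s$,

$$
\mathbb E\chi=0,\qquad\mathbb E\chi\chi^\top=\mathrm{Id},\qquad\mathbb Ee^{\langle a,\chi\rangle}\le e^{|a|^2}\quad(a\in\mathbb R^N). \tag{13}
$$

For the last property, use $e^{by}\le\cosh b+y\sinh b$ for $|y|\le1$. Every nonempty product of distinct $\chi_j$ has mean zero, since its top frequency exceeds the sum of the others. The expectation is thus at most $\prod_j\cosh(\sqrt2a_j)\le e^{|a|^2}$.

Note also that $|\chi|^2\le2N$. For $0<\varepsilon\le1$, put

$$
z(u,v)=\varepsilon N^{-1/2}\langle\chi(u),\chi(v)\rangle.
$$

**Lemma A.4.** *There are absolute constants $\varepsilon_0,c_0\in(0,1)$ and $C_*$ with the following property. Let $S$ be a nonempty set of positions with $t\notin S$. Suppose*

$$
H_t=G(W),\qquad W=\frac1{|S|}\sum_{s\in S}e^{z(x_t,x_s)},
$$

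*where $G$ is continuously differentiable with $|G'|\ge1/64$ on $[1/2,2]$. If $\varepsilon\le\varepsilon_0$, $0<\eta\le1/2$ and $N\ge C_*(m_h+m_v)\log(\tau/\eta)$, then every $\hat H\in\mathcal T(m_h,m_v,L)$ satisfies*

$$
\mathbb E|H_t-\hat H_t|\ge c_0\varepsilon|S|^{-1/2}-2L\eta.
$$

*Proof.* Write $u=x_t$ and $y=(x_s)_{s\ne t}$. After rescaling, $V=W_V\hat f$ has values in $[-1,1]^{m_v}$ and $\operatorname{Lip}(\hat F)\le L$.

*Step 1: covering the attention patterns.* For $\omega=(\omega',\omega'')\in\mathbb R^{m_h}\times\mathbb R$, let $\pi(\omega,y)$ be the softmax of the logits

$$
l_s=\langle\omega',W_K\hat f(x_s)\rangle\quad(s\ne t),\qquad l_t=\omega''.
$$

The model uses $\omega(u)=(W_Q\hat f(u),\hat\rho(u,u))$.

Consider the functions $(y,s,s')\mapsto\pi_s/(\pi_s+\pi_{s'})$, indexed by $\omega$. Each is the logistic function of $l_s-l_{s'}$, which is linear in $\omega$. This class therefore has pseudo-dimension at most $m_h+1$.

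By Haussler's theorem [25], a $[0,1]$-valued class of pseudo-dimension at most $k$ has, in $L^1$ of any probability measure, a $\delta$-net consisting of at most $e(k+1)(2e/\delta)^k$ of its members. We apply this with $(s,s')$ uniform and $\delta=\eta/\tau^2$.

For positive probability vectors $\pi,\pi'$, the identity $\pi_s-\pi'_s=\sum_{s'}(\pi_s\pi'_{s'}-\pi'_s\pi_{s'})$ implies

$$
\|\pi-\pi'\|_1\le\sum_{s,s'}\Big|\frac{\pi_s}{\pi_s+\pi_{s'}}-\frac{\pi'_s}{\pi'_s+\pi'_{s'}}\Big|.
$$

We thus obtain $\omega_1,\dots,\omega_{M_1}$, with $\log M_1\le Cm_h\log(\tau/\eta)$, such that each $u$ has an index $j$ satisfying

$$
\mathbb E_y\|\pi(\omega(u),y)-\pi(\omega_j,y)\|_1\le\eta. \tag{14}
$$

Let $j(u)$ be the first such index. It is measurable in $u$.

*Step 2: two inputs that the model confuses.* For each $j$, consider the vector

$$
\Big(\pi_t(\omega_j,y),\ \sum_{s\ne t}\pi_s(\omega_j,y)V(x_s)\Big)\in[-1,1]^{m_v+1}.
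$$

Let $c_j(y)$ be its cell in a grid of side at most $\eta$, with $M_2\le(3/\eta)^{m_v+1}$ cells. Let $\mathcal G$ be the $\sigma$-algebra generated by $u$ and $c_{j(u)}(y)$.

Conditionally on $\mathcal G$, draw an independent copy $y'$ of $y$. Then $(u,y')$ has the same law as $(u,y)$. From now on, primes denote evaluation at $(u,y')$.

With the parameter $\omega_{j(u)}$, the attention outputs at these two inputs differ by at most $2\eta$ in maximum norm. Applying (14) to both inputs gives

$$
\mathbb E|\hat H_t-\hat H'_t|\le4L\eta. \tag{15}
$$

*Step 3: the cell reveals little about the target.* Put

$$
Y=|S|^{-1/2}\sum_{s\in S}\chi(x_s),\qquad X=N^{-1/2}\langle\chi(u),Y\rangle.
$$

The vector $Y$ also satisfies (13). Hence $\mathbb EX^2=1$ and $\mathbb EX^4\le C$.

Let $Y_j=\mathbb E[Y\mid c_j(y)]$ and $\Sigma_j=\mathbb EY_jY_j^\top\preceq\mathrm{Id}$. We bound the trace by the standard argument for the level-one inequality. On a cell of probability $P>0$ with conditional mean $\bar Y$, Jensen's inequality gives $e^{\langle a,\bar Y\rangle}\le e^{|a|^2}/P$. Taking $a=\bar Y/2$ yields $|\bar Y|^2\le4\log(1/P)$. Averaging over cells gives $\operatorname{tr}\Sigma_j\le4\log M_2$.

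Next we linearize with a standard Gaussian vector $g$, as in [26]. By (13),

$$
\begin{aligned}
\mathbb E_ue^{\chi^\top\Sigma_j\chi/8}&=\mathbb E_g\mathbb E_ue^{\langle\Sigma_j^{1/2}g,\chi\rangle/2}\le\mathbb E_ge^{g^\top\Sigma_jg/4}\\
&=\det(\mathrm{Id}-\Sigma_j/2)^{-1/2}\le e^{\operatorname{tr}\Sigma_j/2}\le M_2^2.
\end{aligned}
$$

Since $u$ and $y$ are independent, $\mathbb E[X\mid\mathcal G]=N^{-1/2}\langle\chi(u),Y_{j(u)}\rangle$. For $C_*$ large enough, it follows that

$$
\mathbb E\big(\mathbb E[X\mid\mathcal G]\big)^2\le\frac1N\mathbb E_u\max_j\chi^\top\Sigma_j\chi\le\frac8N\log(M_1M_2^2)\le\frac12.
$$

Thus $\mathbb E(X-X')^2\ge1$, while $\mathbb E(X-X')^4\le C$. By the Paley–Zygmund inequality, there is an absolute $p_0>0$ such that

$$
\mathbb P(|X-X'|\ge1/2)\ge p_0. \tag{16}
$$

*Step 4: the target separates the two inputs.* Given $u$, each $z=z(u,x_s)$ with $s\in S$ satisfies $\mathbb Ee^{\gamma z}\le e^{2\varepsilon^2\gamma^2}$ for all real $\gamma$. Consequently $\mathbb E(e^z-1)^2\le C\varepsilon^2$ and $\mathbb E(e^z-1-z)^2\le C\varepsilon^4$. By conditional independence,

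$$
W=\mathbb E[W\mid u]+\varepsilon|S|^{-1/2}(X+U),\qquad\mathbb EU^2\le C\varepsilon^2,\qquad\mathbb E(W-1)^2\le C\varepsilon^2.
$$

If $\varepsilon_0$ is small enough, Chebyshev's inequality gives $|U|,|U'|\le1/8$ and $W,W'\in[1/2,2]$ outside an event of probability $p_0/2$. Together with (16), this shows that $|H_t-H_t'|\ge\varepsilon/(256\sqrt{|S|})$ with probability at least $p_0/2$.

Finally, equality of the laws of the two inputs gives

$$
2\,\mathbb E|H_t-\hat H_t|\ge\mathbb E|H_t-H_t'|-\mathbb E|\hat H_t-\hat H_t'|.
$$

By (15), the lemma holds with $c_0=p_0/1024$. ∎

We apply the lemma to two targets. Both have $F(y)=y$, $\rho(u,u)=0$ and $\varepsilon_0N^{1/2-\alpha}\le\varepsilon\le\varepsilon_0$. Choose $\eta=c_0\varepsilon/(4L\sqrt\tau)$. Then $\log(\tau/\eta)\le C\log(\tau LN)$, so the condition on $N$ holds when $C_\alpha$ is large enough. The lemma gives

$$
\mathbb E|H_t-\hat H_t|\ge\tfrac12c_0\varepsilon|S|^{-1/2}. \tag{17}
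$$

**Diffuse attention.** Take $Q$, $K$, $q$ and $f$ as in Appendix A.4, and put $\varepsilon=\varepsilon_0N^{1/2-\alpha}$. Let $\rho=z$ on $I_Q\times I_K$ and $\rho=0$ elsewhere. There are $N$ singular values, each equal to $\sqrt{q(1-q)}\,\varepsilon_0N^{-\alpha}$, and $B\le\sqrt6$. Hence $C_0,C_1\le10$.

For $t\in Q$, the lemma applies with $S=K$ and

$$
G(w)=\frac{(1-q)w}{q+(1-q)w},
$$

whose derivative on $[1/2,2]$ is at least $1/18$. Summing (17) over $Q$ gives $c\tau^{1/2}N^{1/2-\alpha}$. This proves the theorem for $\alpha>1$, and also for $\alpha\le1$ when $\tau\le3$.

**Concentrated attention.** Let $\alpha\le1$ and $\tau\ge4$. Choose $P=2^l$ with $\tau/4<P\le\tau/2$, so that $l\ge1$. Now take disjoint sets $Q,K$ of $P$ positions each, and label each set by $\{0,1\}^l$. For $t\in Q$ and $s\in K$, let $\ell(t,s)$ be the length of the common prefix of their labels.

Put $\varepsilon=\varepsilon_0\min\{1,P^{1-\alpha}N^{1/2-\alpha}\}$ and define

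$$
\rho(u,v)=\ell(t,s)\log4+\mathbf 1_{\ell(t,s)=l}\,z(u,v)\qquad(u\in I_t,\ v\in I_s,\ t\in Q,\ s\in K),
$$

with $\rho=0$ elsewhere. Let $f=1$ on the cubes of $K$ whose label ends in $1$, and $f=0$ elsewhere. These cubes have $\mu$-measure in $(1/8,1/4]$, so $\lambda\ge7/64$.

To find the spectrum, order the Walsh functions $w_1,\dots,w_P$ on $\{0,1\}^l$ so that the first $2^i$ depend only on the first $i$ bits. Then

$$
\mathbf 1_{\ell(t,s)\ge i}=2^{-i}\sum_{k\le2^i}w_k(t)w_k(s).
$$

Summing over $1\le i\le l$ shows that the coefficient of $w_k\otimes w_k$ in $\rho$ is at most $2\log4/k\le3k^{-\alpha}$. The remaining $PN$ modes are $w_k\chi_j\otimes w_k\chi_j$, each with coefficient $\varepsilon/(P\sqrt N)\le(PN)^{-\alpha}$.

The functions $w_k$ and $w_k\chi_j$ are orthonormal for the uniform probability on $I_Q$, and likewise on $I_K$. Passing to $\mu$ multiplies them by $\sqrt{\tau/P}<2$ and multiplies the coefficients by $P/\tau$. Merging the two sequences gives $\sigma_k\le6k^{-\alpha}$, and $B\le2\sqrt2$. Thus $C_0,C_1\le10$.

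Fix $t\in Q$, and let $s\in K$ have the same label. Its unnormalized weight is $4^lW$, where $W=e^{z(x_t,x_s)}$. All other weights are constants, with sum

$$
4^lb:=\sum_{i=0}^{l-1}2^{l-1-i}4^i+(\tau-P)\le2\cdot4^l.
$$

Let $f_s\in\{0,1\}$ be the value of $f$ on $I_s$, and let $4^la$ be the part of this sum carried by cubes with $f=1$. Then $H_t=G(W)$, where

$$
G(w)=\frac{f_sw+a}{w+b},\qquad|G'(w)|=\frac{|f_sb-a|}{(w+b)^2}.
$$

The numerator $|f_sb-a|$ is $4^{-l}$ times the total weight of the cubes on which $f\ne f_s$. One such cube has the label of $s$ with its last bit flipped, and has weight $4^{l-1}$. Hence $|G'|\ge1/64$ on $[1/2,2]$.

Apply (17) with $S=\{s\}$ and sum over $t\in Q$. This gives

$$
\mathcal E(H,\hat H)\ge cP\varepsilon\ge c\min\{\tau,\tau^{2-\alpha}N^{1/2-\alpha}\}.\qquad∎
$$
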